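# Mind the Mask: the Exact Law of Rank Collapse in Width and Depth for Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nait Saada, Naderi and Tanner traced rank collapse *in width*, that is, as the context length $T$ grows, to the leading eigenvalue of softmax attention. Their deep model has no mask, skip connections or normalisation, and its attention matrices are independent of the tokens. We determine the joint effect of context length and depth in a randomly initialised decoder with causal key-query softmax attention, many heads, skip connections, post-normalisation and centred feed-forward layers. For embedding dimension $d\ge T$ and depth $\tau\log T$, the stable rank of the output is $T^{\rho(\tau)+o(1)}$. The exponent $\rho$ is explicit and is the same at every fixed softmax temperature. It is governed by a continuum of power-law modes, which the leading eigenvalue does not detect. With unit residual weights and no feed-forward layers, the rank collapses at depth $\log_5T$, whereas the eigenvalue predicts $\log_2T$. With feed-forward layers there are three phases, including one in which the stable rank settles at a fractional power of $T$. The proof rests on an inequality for softmax averages, derived from Ehrhard's theorem.

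## 1 Introduction

A transformer [VSP+17] can fail before training starts, because its layers drive the token representations towards a common direction [DCL21, NAB+22]. Nait Saada, Naderi and Tanner [NNT24] observed that the context length, which they call the *width*, matters here as much as the depth. They attributed the effect to a spectral gap: a softmax attention matrix has the eigenvalue $1$, while the rest of its spectrum shrinks as $T$ grows. They called for a theory that treats width and depth together.

This paper gives such a theory for decoders. We ask how many directions survive when a context of length $T$ passes through $L$ randomly initialised causal blocks. We answer up to a factor $T^{o(1)}$ and locate the depth at which the stable rank becomes bounded. The attention matrices are computed from the tokens at every layer, and the embedding dimension may be as small as $T$.

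The mechanism can be described informally. On weakly correlated tokens, causal attention acts on average as the running mean, or Cesàro matrix,
$$\mathbf M_{ti}=t^{-1}\mathbb 1_{i\le t}.$$
Its eigenvalues are $1,\frac12,\frac13,\dots$. This suggests that a residual branch of weight $\alpha$ multiplies token correlations by $1+\alpha^2$ per layer, as it does without a mask. However, $\mathbf M$ is far from normal, and it multiplies the profile $t^{-\theta}$ by nearly $1/(1-\theta)$. Correlations of shape $(st)^{-\theta}$ therefore grow by the larger factor $1+\alpha^2/(1-\theta)^2$, although they start from only $T^{-2\theta}$ at the end of the context. The balance between these two effects sets the rank. The main difficulty is to show that softmax cannot accelerate the process once correlations are large.

### 1.1 Related work

For one unmasked layer, Hayase, Collins and Karakida [HCK25] showed that dependence between the scores changes the singular value law proposed in [NNT24]. The spectral edge and the multi-head case are studied in [Jer26, HK26]. For deep unmasked networks, [CNQG24, GG25] derive scalar recursions for the typical token correlation by methods of statistical physics. Continuous-depth limits of random transformers appear in [FSE+26, KGR26], and the limit of many heads at fixed context length is due to [HBSN20].

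For causal attention, [HMZ+23] designs skipless networks that preserve the token covariance, and [WAW+24, KPR24] study convergence in depth for a fixed number of tokens. Two recent papers are closest to ours. Chowdhury [Cho26] models position bias by powers of a residual Cesàro matrix, and the expansion in our Lemma 2 is of the same kind as his. Duerinckx, Geshkovski and Rossi [DGR26] compute correlations of order $1/T$ in a causal particle system on the circle, with errors that grow exponentially in depth. These analyses are linear or perturbative. Ours follows the nonlinear network until correlations are of order one, and beyond.

Our formula for the critical depth has the form of a Fisher–KPP spreading speed [KPP37, Wei82]. The dichotomy in our lower bound adapts an idea of Hamel and Ryzhik [HR14] for equations without a comparison principle. Convex rearrangement through Ehrhard's inequality was used in [Kwa94, PV18] for other purposes.

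### 1.2 Organisation of the paper

Section 2 defines the network and gives two results on a single attention layer. Section 3 states the main theorem and the resulting phase diagram. Section 4 compares decoders with encoders and lists what remains open. All proofs are in the Appendix.

## 2 Causal attention layers

### 2.1 Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_\infty$ for the largest absolute entry. The stable rank is $\mathrm{sr}(\mathbf B)=\|\mathbf B\|_F^2/\|\mathbf B\|^2$. Between matrices, $\le$ is the entrywise order and $\preceq$ is the positive semidefinite order. The entrywise product is $\circ$, scalar functions act entrywise, and $x^+=\max(x,0)$.

An event holds *with overwhelming probability* if it fails with probability $O(T^{-A})$ for every $A$. Constants $C$ may depend on the fixed parameters. All $o(1)$ terms are deterministic and uniform over positions and layers.

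### 2.2 The decoder at initialisation

As in [NNT24], the input $\mathbf X_0\in\mathbb R^{T\times d}$ has orthonormal rows. Let $\mathsf N$ rescale each row to unit length (RMS normalisation). Fix a residual weight $\alpha>0$, an inverse temperature $\beta\ge0$ and an activation $\phi:\mathbb R^2\to\mathbb R$. The second argument of $\phi$ allows for gating.

There are $H$ heads of dimension $d_h=d/H$. One block maps $\mathbf X=\mathbf X_\ell$ to $\mathbf X_{\ell+1}$ by
$$
\begin{aligned}
\mathbf A^h&=\mathrm{softmax}_{\rm causal}\big(\beta\, d_h^{-1/2}\,\mathbf X\mathbf W_h^Q(\mathbf X\mathbf W_h^K)^\top\big),\\
\mathbf O&=d^{-1/2}\big[\mathbf A^1\mathbf X\mathbf W_1^V,\dots,\mathbf A^H\mathbf X\mathbf W_H^V\big],
&\mathbf Y&=\mathsf N\big(\mathbf X+\alpha d^{-1/2}\mathbf O\mathbf W^O\big),\\
\mathbf U&=d^{-1/2}\phi(\mathbf Y\mathbf W^1,\mathbf Y\mathbf W^2),
&\mathbf X_{\ell+1}&=\mathsf N\big(\mathbf Y+d^{-1/2}\mathbf U\mathbf W^3\big).
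\end{aligned}\tag{1}
$$
Row $t$ of $\mathbf A^h$ is a softmax over the positions $i\le t$. The matrices $\mathbf W_h^Q,\mathbf W_h^K,\mathbf W_h^V$ are $d\times d_h$ and the others are $d\times d$. All weights in all blocks are independent $\mathcal N(0,1)$ variables. The token covariance $\boldsymbol\Sigma_\ell=\mathbf X_\ell\mathbf X_\ell^\top$ has unit diagonal, so
$$\mathrm{sr}(\boldsymbol\Sigma_\ell)\le \mathrm{sr}(\mathbf X_\ell)=T/\|\boldsymbol\Sigma_\ell\|.$$

The feed-forward layer enters through its correlation map. For standard Gaussian vectors $\xi,\xi'\in\mathbb R^2$ with cross-covariance $y\mathbf I$, put
$$\kappa(y)=\frac{y+\mathbb E\,\phi(\xi)\phi(\xi')}{1+\mathbb E\,\phi(\xi)^2},\qquad \chi=\kappa'(0).$$
We make three assumptions.

- **(A1)** For some fixed $c_0>0$, we have $T\le d\le T^{1/c_0}$, $H\ge T^{c_0}$ and $d_h\ge T^{c_0}$.
- **(A2)** $\mathbb E\phi(\xi)=0$, $|\phi(\xi)|\le C(1+|\xi|^2)$ and $\chi\ge\frac12$.
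- **(A3)** $\kappa(y)\le \chi y/(1-p_0y)$ on $[0,1]$, where $p_0=\max\{1-\chi,\ \alpha^2/(1+\alpha^2)\}$.

Assumptions (A2) and (A3) hold for every $\alpha$ when there is no feed-forward layer ($\phi=0$, $\chi=1$) and when $\phi=\tanh$. They hold for SwiGLU when $\alpha\ge1$. Appendix A.1 verifies these cases.

### 2.3 Softmax does not amplify the mean

Fix a block input $\mathbf X$ with unit rows and covariance $\boldsymbol\Sigma$. For $g\in\mathbb R^T$ and $i\le s$, let
$$\pi_i^s(g)=\frac{e^{\beta g_i}}{\sum_{k\le s}e^{\beta g_k}}.$$
Given positions $s,t$, let $g,g'$ be jointly Gaussian, each with law $\mathcal N(0,\boldsymbol\Sigma)$ and with cross-covariance $\Sigma_{st}\boldsymbol\Sigma$. Define
$$\mathcal K_{st}(i,j)=\mathbb E\big[\pi_i^s(g)\pi_j^t(g')\big],\qquad \omega_s=s^{-2}\sum_{i,j\le s}|\Sigma_{ij}|.$$

**Proposition 1 (Averaging over heads).** *Assume (A1). The following hold uniformly in $\mathbf X$, for all $i\le s$ and $j\le t$.*

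*(a) With overwhelming probability, $H^{-1}\sum_hA^h_{si}A^h_{tj}=(1+o(1))\,\mathcal K_{st}(i,j)$.*

*(b) $e^{-\beta^2}\le st\,\mathcal K_{st}(i,j)\le e^{8\beta^2}$.*

*(c) $s\,\mathbb E\pi_i^s(g)=1+O(\sqrt{\omega_s})$ and $st\,\mathcal K_{st}(i,j)=e^{\beta^2\Sigma_{st}\Sigma_{ij}}+O(\sqrt{\omega_s}+\sqrt{\omega_t})$.*

By (c), attention is uniform on average while the tokens are weakly correlated. This fails once correlations are large. The bounds in (b) are then too weak, since a constant factor lost at each of $\log T$ layers changes the exponent. The next inequality loses no such factor, at any temperature.

**Theorem 2 (No amplification by softmax).** *Let $\boldsymbol\Sigma$ be an $s\times s$ positive semidefinite matrix with unit diagonal. Suppose that $\Sigma_{ij}\le b_ib_j$ for all $i\ne j$, where $b_i\ge0$. Let $\bar\pi=\mathbb E\,\mathrm{softmax}(\beta g)$ with $g\sim\mathcal N(0,\boldsymbol\Sigma)$. Then, for every $\beta\ge0$,*
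$$\sqrt{\bar\pi^\top\boldsymbol\Sigma\,\bar\pi}\ \le\ \frac1s\sum_{i=1}^sb_i+\frac{e^{\beta^2/2}}{\sqrt s}.\tag{2}$$

The left side is the length of the expected attention-weighted mean of the tokens. The first term on the right is the bound one would obtain for uniform attention.

## 3 The interplay between width and depth under a mask

### 3.1 The exact exponent

Define
$$\Lambda(\theta)=\log\Big[\chi\Big(1+\frac{\alpha^2}{(1-\theta)^2}\Big)\Big],\qquad
\rho(\tau)=\max_{0\le\theta\le1/2}\big(2\theta-\tau\Lambda(\theta)^+\big)^+.\tag{3}$$
The function $\Lambda$ is increasing and convex.

**Theorem 3 (Rank collapse in width and depth).** *Assume (A1)–(A3), and let $T\to\infty$ with $L/\log T\to\tau\in[0,\infty)$. For every $\delta>0$, with overwhelming probability,*
$$\Big|\frac{\log\mathrm{sr}(\mathbf X_L)}{\log T}-\rho(\tau)\Big|\le\delta,\qquad
\Big|\frac{\log\mathrm{sr}(\boldsymbol\Sigma_L)}{\log T}-\big(2\rho(\tau)-1\big)^+\Big|\le\delta.\tag{4}$$
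*Suppose also that $\Lambda(0)>0$, and put*
$$\tau_c=\max_{0\le\theta\le1/2}\frac{2\theta}{\Lambda(\theta)}.\tag{5}$$
*If $\tau<\tau_c$, then $\rho(\tau)>0$. If $\tau>\tau_c$, there is a constant $C$ such that $\mathrm{sr}(\mathbf X_L)\le C$ with overwhelming probability.*

Neither $\rho$ nor $\tau_c$ depends on $\beta$. The upper bounds on $\mathrm{sr}(\mathbf X_L)$ do not use (A3).

### 3.2 Three phases

The behaviour at large depth is decided by the single number
$$r=\alpha\sqrt{\frac{\chi}{1-\chi}}\in(0,\infty].$$

**Corollary 4 (Phase diagram).** *Under the assumptions of Theorem 3, the following hold with overwhelming probability.*

| Phase | Depth | $\mathrm{sr}(\mathbf X_L)$ | $\mathrm{sr}(\boldsymbol\Sigma_L)$ |
|---|---|---|---|
| $r\le\frac12$ | every $\tau$ | $T^{1-o(1)}$ | $T^{1-o(1)}$ |
| $\frac12<r\le1$ | $\tau\ge r/(1-\chi)$ | $T^{2-2r+o(1)}$ | $T^{(3-4r)^++o(1)}$ |
| $r>1$ | $\tau>\tau_c$ | $O(1)$ | $O(1)$ |

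*Without feed-forward layers, $\alpha^2\tau_c\to8/27$ as $\alpha\to0$. At $\alpha=1$ we have $\tau_c=1/\log5$ and*
$$\mathrm{sr}(\mathbf X_L)=T^{o(1)}\max\{1,\ T/5^L\}.\tag{6}$$

### 3.3 Removing the finite-dimensional noise

When $d$ is comparable to $T$, each entry of $\boldsymbol\Sigma_\ell$ carries noise of order $T^{-1/2}$. The correlations that seed the collapse can be as small as $T^{-1}$, so entrywise approximation is not enough. We separate signal from noise with a matrix that follows the noiseless recursion up to a small *relative* error.

For the block acting on $\mathbf X_\ell$, write
$$\mathcal A_\ell(\mathbf B)=\frac1H\sum_h\mathbf A^h\mathbf B(\mathbf A^h)^\top.$$

**Proposition 5 (A non-negative model).** *Assume (A1), (A2) and $L=O(\log T)$. There are random matrices $\mathbf P_0=\mathbf I,\mathbf P_1,\dots,\mathbf P_L$, positive semidefinite and entrywise non-negative, with the following properties. Put*
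$$u_\ell(t)=t^{-2}\sum_{i,j\le t}(\mathbf P_\ell)_{ij}.$$
*For every sufficiently small $c>0$, with overwhelming probability and at every layer:*

*(a) $|\boldsymbol\Sigma_\ell-\mathbf P_\ell|_\infty\le\eta:=T^{-c/2}$.*

*(b) $\|\boldsymbol\Sigma_\ell\|\le T^{4c}\|\mathbf P_\ell\|$ and $\|\boldsymbol\Sigma_\ell\|_F\le T^{4c}\|\mathbf P_\ell\|_F$. Moreover, $\|\boldsymbol\Sigma_\ell\|\ge\frac12t\,u_\ell(t)$ for all $t\le T^{1-3c}$.*

*(c) Write $\mathbf P=\mathbf P_\ell$ and $\mathcal A=\mathcal A_\ell$. Then $(\mathbf P_{\ell+1})_{st}=(1+o(1))\,\kappa(\min\{1,\tilde P_{st}\})$, where*
$$\tilde P_{st}=\frac{P_{st}+\alpha^2\mathcal A(\mathbf P)_{st}}{\sqrt{(1+\alpha^2\mathcal A(\mathbf P)_{ss})(1+\alpha^2\mathcal A(\mathbf P)_{tt})}}\le1+o(1).\tag{7}$$

## 4 Further insights

**Collapse travels along the context.** The first $\lfloor T^x\rfloor$ tokens form a decoder of their own, so Theorem 3 applies to them for every $x\in(0,1]$. When $r>1$, their stable rank is bounded if $x<\tau/\tau_c$ and polynomially large if $x>\tau/\tau_c$. The collapsed prefix thus grows exponentially with depth, at rate $1/\tau_c$.

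**Comparison with encoders.** Without a mask, the scalar recursions of [CNQG24, GG25] multiply a small correlation by $e^{\Lambda(0)}$ per block. Starting from $1/T$, they predict the exponent $(1-\tau\Lambda(0)^+)^+$, with a single transition at $r=1$. We use this prediction only for comparison. For $r>1$, equation (5) gives $\tau_c<1/\Lambda(0)$, so a decoder collapses strictly earlier. For $\frac12<r<1$, the scalar theory predicts no polynomial loss of rank, yet the decoder develops a covariance eigenvalue of size $T^{2r-1+o(1)}$.

**Choosing the residual weight.** The stable rank stays at $T^{1-o(1)}$ for every $\tau$ exactly when
$$\chi(1+4\alpha^2)\le1.$$
This allows half the residual weight permitted by the eigenvalue condition $\chi(1+\alpha^2)\le1$. The factor $2$ is the norm of the Cesàro operator on $\ell^2$ [BHS65].

**What remains open.** Our proof needs the number of heads to grow and the temperature to stay fixed. It does not treat pre-normalisation, positional encodings or gradients. Beyond the critical depth it shows that the stable rank is bounded, without identifying its limit. The results are asymptotic, and we make no claim about the size of the $T^{o(1)}$ factors at practical context lengths.

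## 5 Conclusion

We have found the exact exponent of the stable rank of a random decoder as a function of context length and depth. Under a causal mask, the leading eigenvalue of attention still decides whether the stable rank eventually becomes bounded. The depth at which this happens, and the rank lost when it does not, are set by the power-law modes of the running mean.

## A Appendix

- Section A.1 checks the assumptions on examples.
- Section A.2 proves the results of the main text.
- Section A.3 contains two auxiliary lemmas.

### A.1 Scope of the assumptions

If $\mathbb E\phi=0$, the Hermite expansion of $\phi$ gives $\kappa(y)=\sum_{n\ge1}\kappa_ny^n$, with $\kappa_n\ge0$, $\sum_n\kappa_n=1$ and
$$\kappa_1=\chi\ge1/(1+\mathbb E\phi^2).$$
Put $\kappa_*(y)=\kappa(y)/y$. This function is uniformly continuous on $[-1,1]$, where it takes values in $[2\chi-1,1]$. On $[0,1]$ it is non-decreasing and at least $\chi$.

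**Odd activations with $\mathbb E\phi^2\le1$.** Here $e:=1-\chi\le\frac12$ and $\kappa_*(y)\le\chi+ey^2$. On $[0,1]$,
$$\chi-(\chi+ey^2)(1-ey)=ey(1-y)\big(1-e(1+y)\big)\ge0,$$
which gives (A3). This covers $\phi=0$ and $\phi(\xi)=\tanh\xi_1$. With the latter, all three phases occur as $\alpha$ varies.

**Centred activations with $\mathbb E\phi^2\le\alpha^2/(1+\alpha^2)$.** Here $\chi\ge\frac12$ and $(1-\chi)/\chi\le p_0$. On $[0,1]$,
$$\kappa_*(y)\le\chi+(1-\chi)y\le\chi(1+p_0y)\le\chi/(1-p_0y).$$
SwiGLU is $\phi(\xi)=\xi_1\xi_2\,\varsigma(\xi_2)$, where $\varsigma$ is the logistic function. It is centred, and $\mathbb E\phi^2\le\frac12$ because $\varsigma(x)^2+\varsigma(-x)^2\le1$.

An uncentred activation has $\kappa(0)>0$. It correlates orthogonal tokens by itself, without any help from attention, which is why we exclude it.

### A.2 Proofs

Let $\Phi$ be the standard normal distribution function. We use three published inequalities.

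- **Ehrhard [Ehr83].** For a standard Gaussian vector $z$ and non-empty closed convex sets $B_0,B_1$,
$$\Phi^{-1}\big(\mathbb P(z\in\tfrac12B_0+\tfrac12B_1)\big)\ge\tfrac12\Phi^{-1}\big(\mathbb P(z\in B_0)\big)+\tfrac12\Phi^{-1}\big(\mathbb P(z\in B_1)\big).$$
- **Kahane [Kah85].** Let $g,g'$ be centred Gaussian vectors in $\mathbb R^s$ with $\mathbb Eg_ig_j\le\mathbb Eg_i'g_j'$ for all $i,j$. For convex $F$ on $[0,\infty)$ of at most polynomial growth,
$$\mathbb EF\Big(\frac1s\sum_ie^{g_i-\mathbb Eg_i^2/2}\Big)\le\mathbb EF\Big(\frac1s\sum_ie^{g'_i-\mathbb Eg_i'^2/2}\Big).$$
- **Matrix Bernstein [Tro12].** Let $\mathbf S_k$ be independent centred symmetric $T\times T$ matrices with $\|\mathbf S_k\|\le B$ and $\|\sum_k\mathbb E\mathbf S_k^2\|\le V$. Then
$$\mathbb P\Big(\Big\|\sum_k\mathbf S_k\Big\|\ge x\Big)\le2T\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).$$

#### Proof of Proposition 1

*(b)* Jensen's inequality gives $\mathbb E\log(s\pi_i^s)\ge-\beta^2/2$. A second application gives $st\,\mathcal K_{st}(i,j)\ge e^{-\beta^2}$.

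For the upper bound, let $\bar g=s^{-1}\sum_{k\le s}g_k$, so that $s\pi_i^s\le e^{\beta(g_i-\bar g)}$. Then $st\,\pi_i^s(g)\pi_j^t(g')$ is at most the exponential of a centred Gaussian of variance at most $16\beta^2$.

*(c)* Put $e_i=e^{\beta g_i-\beta^2/2}$ and $Z=s^{-1}\sum_{i\le s}e_i$, so that $s\pi_i^s=e_i/Z$. Define $e_j'$ and $Z'$ from $g'$ and $t$ in the same way. Since $Z^{-1}\le e^{\beta^2/2-\beta\bar g}$, every moment of $e_i$ and of $Z^{-1}$ is bounded. Also,
$$\mathbb E(Z-1)^2=s^{-2}\sum_{i,j\le s}\big(e^{\beta^2\Sigma_{ij}}-1\big)\le C\omega_s.$$
We have $\mathbb Ee_i=1$ and $\mathbb Ee_ie_j'=e^{\beta^2\Sigma_{st}\Sigma_{ij}}$. Both claims now follow from Hölder's inequality and the identities
$$\frac1Z-1=\frac{1-Z}Z,\qquad\frac1{ZZ'}-1=\frac{1-Z}{ZZ'}+\frac{1-Z'}{Z'}.$$

*(a)* Consider one head. Let $x_i$ be the rows of $\mathbf X$ and put $q_s=d_h^{-1/2}(\mathbf W^Q)^\top x_s$. The logits in row $s$ are $\beta\langle x_i,\mathbf W^Kq_s\rangle$.

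Let $\hat{\mathbf G}$ and $\mathbf G$ be the $2\times2$ Gram matrices of $(q_s,q_t)$ and $(x_s,x_t)$. With overwhelming probability, $\|\hat{\mathbf G}-\mathbf G\|\le d_h^{-1/2}\log T$. Given $\mathbf W^Q$, the pair $(\mathbf W^Kq_s,\mathbf W^Kq_t)$ has the law of $\boldsymbol\Xi\hat{\mathbf G}^{1/2}$, where $\boldsymbol\Xi$ is a standard Gaussian $d\times2$ matrix. Realise $(g,g')$ as $\mathbf X\boldsymbol\Xi\mathbf G^{1/2}$.

Since $\|\hat{\mathbf G}^{1/2}-\mathbf G^{1/2}\|\le\|\hat{\mathbf G}-\mathbf G\|^{1/2}$, the two rows of logits differ from $(\beta g,\beta g')$ by $O(d_h^{-1/4}\log^2T)$ in every coordinate, with overwhelming probability. Together with the lower bound in (b), this gives
$$\mathbb E\,A_{si}A_{tj}=(1+o(1))\,\mathcal K_{st}(i,j).$$

With overwhelming probability, all logits are at most $\log^{2/3}T$ in absolute value. The independent variables $st\,A_{si}^hA_{tj}^h\le T^2$ may therefore be truncated at $e^{4\log^{2/3}T}=T^{o(1)}$, with a negligible change in their means. By Hoeffding's inequality, their average over $h$ is within $H^{-1/3}$ of its mean with overwhelming probability. This error is relatively small by (b). A union bound over $s,t,i,j$ completes the proof. ∎

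#### Proof of Theorem 2

Write $\bar b=s^{-1}\sum_ib_i$. If $\beta=0$, then $\bar\pi^\top\boldsymbol\Sigma\bar\pi\le\bar b^2+1/s$, and (2) follows. Assume $\beta>0$.

For a square-integrable variable $Y$ with quantile function $F_Y^{-1}$, define
$$\mathfrak m(Y)=\int_0^1F_Y^{-1}(p)\,\Phi^{-1}(p)\,dp.$$
By the rearrangement inequality, $\mathfrak m(Y)$ is the largest value of $\mathbb E[GY]$ over all couplings of $Y$ with a standard Gaussian $G$. In particular, $|\mathfrak m(Y)-\mathfrak m(Y')|\le\|Y-Y'\|_{L^2}$.

*Step 1: integration by parts.* Write $g_i=\langle x_i,z\rangle$, with unit vectors $x_i\in\mathbb R^s$ and a standard Gaussian vector $z$. Put
$$Z=\frac1s\sum_ie^{\beta g_i-\beta^2/2},\qquad\mu=\sum_i\bar\pi_ix_i.$$
The left side of (2) is $|\mu|$. We have $\beta\mu=\mathbb E\nabla_z\log Z=\mathbb E[z\log Z]$. Projecting on the direction of $\mu$ gives
$$\beta|\mu|\le\mathfrak m(\log Z).$$

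*Step 2: removing the logarithm.* Let $\psi=F_{\log Z}^{-1}\circ\Phi$. This function is non-decreasing, and $\psi(G)$ has the law of $\log Z$. We claim that $\psi$ is convex.

The function $\log Z$ is convex in $z$. Given $y_0,y_1$, the sets $B_k=\{\log Z\le\psi(y_k)\}$ are therefore convex, and they have Gaussian measure at least $\Phi(y_k)$. On $\frac12B_0+\frac12B_1$ we have $\log Z\le\frac12(\psi(y_0)+\psi(y_1))$. By Ehrhard's inequality, this set has measure at least $\Phi(\frac{y_0+y_1}2)$. Hence $\psi(\frac{y_0+y_1}2)\le\frac12(\psi(y_0)+\psi(y_1))$, which proves the claim.

Since $\log Z\le\beta|z|$, the function $\psi$ grows at most linearly and is thus Lipschitz. Both $\psi'$ and $e^\psi$ are non-decreasing, and $\mathbb Ee^{\psi(G)}=\mathbb EZ=1$. Chebyshev's association inequality gives
$$\mathfrak m(\log Z)=\mathbb E\psi'(G)\le\mathbb E\big[\psi'(G)e^{\psi(G)}\big]=\mathbb E\big[Ge^{\psi(G)}\big]=\mathfrak m(Z).$$

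*Step 3: comparison with a rank-one covariance.* Let $G,G_1,\dots,G_s$ be independent standard Gaussians, and put $g_i'=b_iG+\sqrt{(1-b_i^2)^+}\,G_i$. The covariance of $g'$ dominates $\boldsymbol\Sigma$ entrywise. Define
$$Z'=\frac1s\sum_ie^{\beta g_i'-\beta^2\mathbb Eg_i'^2/2},\qquad Z''=\mathbb E[Z'\mid G]=\frac1s\sum_ie^{\beta b_iG-\beta^2b_i^2/2}.$$
By Kahane's inequality, $Z$ precedes $Z'$ in the convex order. Equivalently, $\int_p^1F_Z^{-1}\le\int_p^1F_{Z'}^{-1}$ for all $p$, with equality at $p=0$ [SS07, Section 3.A]. Since $\Phi^{-1}$ is increasing, integration by parts gives $\mathfrak m(Z)\le\mathfrak m(Z')$.

The variable $Z''$ is a non-decreasing function of $G$, so $\mathfrak m(Z'')=\mathbb E[GZ'']=\beta\bar b$. Finally,
$$\mathbb E(Z'-Z'')^2=\frac1{s^2}\sum_{i:\,b_i<1}\big(e^{\beta^2}-e^{\beta^2b_i^2}\big)\le\frac{\beta^2e^{\beta^2}}s.$$
Combining the three steps gives $\beta|\mu|\le\beta\bar b+\beta e^{\beta^2/2}/\sqrt s$. ∎

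#### Proof of Proposition 5

Take $c<\frac1{12}$, to be reduced below, and put
$$\varepsilon=T^{-c},\qquad t_1=\varepsilon^3T,\qquad\mathbf R=\mathrm{diag}(t/t_1)_{t\le T}.$$
Say that a symmetric matrix $\mathbf E$ is *an error for* $\mathbf B\succeq0$ if
$$|\mathbf E|_\infty\le CT^{-1/3}\qquad\text{and}\qquad\pm\mathbf E\preceq C\varepsilon(\mathbf B+\mathbf R).$$
We apply Proposition 1 and Lemma 1 conditionally at each layer, and work on the intersection of the resulting $O(\log T)$ events. In particular, with $C_1=2e^{8\beta^2}$,
$$C_1^{-1}\,\mathbf M\mathbf B\mathbf M^\top\le\mathcal A_\ell(\mathbf B)\le C_1\,\mathbf M\mathbf B\mathbf M^\top\qquad\text{for every }\mathbf B\ge0.\tag{8}$$

*Step 1: one block.* We drop the index $\ell$. Given $\mathbf X$ and the attention matrices, the columns of $\sqrt d\,\mathbf O$ are independent Gaussian vectors whose coordinates have variance at most $1$. By Lemma 1, $\mathbf O\mathbf O^\top$ equals $\mathcal A(\boldsymbol\Sigma)$ plus an error for it.

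Next, condition on $\mathbf O$ as well. There is an orthogonal matrix $\mathbf V$ with $|\sqrt d\,\mathbf X\mathbf V|_\infty\le\log T$, because a Haar matrix has this property with positive probability. The matrix $\sqrt d\,\mathbf X\mathbf V+\alpha\mathbf O\mathbf W^O\mathbf V$ has independent columns, and Lemma 1 applies to them with $\mathbf K=\boldsymbol\Sigma+\alpha^2\mathbf O\mathbf O^\top$. Right multiplication by $\mathbf V$ leaves the Gram matrix of the rows unchanged. Hence
$$\tilde{\boldsymbol\Sigma}:=\mathbf Y\mathbf Y^\top=\mathbf D\big(\boldsymbol\Sigma+\alpha^2\mathcal A(\boldsymbol\Sigma)+\mathbf E'\big)\mathbf D,\qquad D_{tt}^{-2}=1+\alpha^2\mathcal A(\boldsymbol\Sigma)_{tt}+O(T^{-1/3}).\tag{9}$$
Here $\mathbf D$ is the positive diagonal matrix applied by $\mathsf N$, and $\mathbf E'$ is an error for $\boldsymbol\Sigma+\alpha^2\mathcal A(\boldsymbol\Sigma)$.

Given $\mathbf Y$, the columns of $\sqrt d\,\mathbf U$ are independent, with subexponential coordinates by (A2). The same two applications of Lemma 1 give
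$$\boldsymbol\Sigma_{\ell+1}=\mathbf D'\big(\kappa(\tilde{\boldsymbol\Sigma})+\mathbf E''\big)\mathbf D',$$
where $\mathbf E''$ is an error for $\kappa(\tilde{\boldsymbol\Sigma})$ and $\mathbf D'=\mathbf I+O(T^{-1/3})$ is diagonal.

We now freeze the coefficients. Define
$$\boldsymbol\Gamma_\ell=\mathbf D'\mathbf D\,\kappa_*(\tilde{\boldsymbol\Sigma})\,\mathbf D\mathbf D',\qquad\mathcal F_\ell(\mathbf B)=\boldsymbol\Gamma_\ell\circ\big(\mathbf B+\alpha^2\mathcal A_\ell(\mathbf B)\big).$$
By the Schur product theorem, $\boldsymbol\Gamma_\ell\succeq0$. Since $\chi\ge\frac12$, its entries lie in $[0,1+CT^{-1/3}]$. The linear map $\mathcal F_\ell$ therefore preserves both $\preceq$ and $\le$. Using $\kappa(\tilde{\boldsymbol\Sigma})=\kappa_*(\tilde{\boldsymbol\Sigma})\circ\tilde{\boldsymbol\Sigma}$, we obtain
$$\boldsymbol\Sigma_{\ell+1}=\mathcal F_\ell(\boldsymbol\Sigma_\ell)+\mathbf E_\ell,\qquad\mathbf E_\ell=\boldsymbol\Gamma_\ell\circ\mathbf E'+\mathbf D'\mathbf E''\mathbf D'.\tag{10}$$
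As $\mathbf R$ is diagonal, $\boldsymbol\Gamma_\ell\circ\mathbf R\preceq2\mathbf R$. It follows that $\mathbf E_\ell$ is an error for $\mathcal F_\ell(\boldsymbol\Sigma_\ell)$.

*Step 2: the model.* Define
$$\mathbf P_0=\mathbf I,\quad\mathbf P_{\ell+1}=\mathcal F_\ell(\mathbf P_\ell),\qquad\mathbf Q_0=0,\quad\mathbf Q_{\ell+1}=\mathcal F_\ell(\mathbf Q_\ell)+\mathbf R.$$
These matrices are non-negative in both orders, and $\mathbf P_\ell$ does not depend on $c$. Induction using (10) gives
$$(1-C\varepsilon)^\ell\,\mathbf P_\ell-C\varepsilon\mathbf Q_\ell\preceq\boldsymbol\Sigma_\ell\preceq(1+C\varepsilon)^\ell(\mathbf P_\ell+C\varepsilon\mathbf Q_\ell).$$
Thus $\boldsymbol\Delta_\ell=\boldsymbol\Sigma_\ell-\mathbf P_\ell$ satisfies
$$\pm\boldsymbol\Delta_\ell\preceq C\varepsilon(L\mathbf P_\ell+\mathbf Q_\ell).\tag{11}$$

*Step 3: the last positions.* Let $\mathbf J=\mathrm{diag}(\mathbb 1_{t>t_1})$, so that $\mathbf R\le\mathbf I+\varepsilon^{-3}\mathbf J$. For a fixed integer $K$, put $w_t=(t/t_1)^K\mathbb 1_{t>t_1}$. For large $T$,
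$$\mathbf M\mathbf J\mathbf M^\top\le ww^\top/t_1,\qquad\mathbf Mw\le(2/K)\,w,\qquad w_t\le\varepsilon^{-3K}.$$
Choose $K$ so that $(1+4C_1\alpha^2/K^2)^L\le T^{1/2}$, and then take $c<1/(12K+12)$. By (8), any composition of at most $L$ of the maps $\mathcal F_k$ sends $\mathbf J$ to a matrix that is entrywise at most
$$2\mathbf J+CLT^{1/2}t_1^{-1}ww^\top.\tag{12}$$

*Step 4: proof of (a).* Suppose that $|\boldsymbol\Delta_k|_\infty\le\eta$ for all $k\le\ell$. Then $|\mathbf P_k|_\infty\le2$ and $\mathbf I\le2\mathbf P_k$, so $\mathcal F_{\ell-1}\cdots\mathcal F_k(\mathbf I)\le2\mathbf P_\ell$. Since $\mathbf Q_\ell=\sum_{k=1}^\ell\mathcal F_{\ell-1}\cdots\mathcal F_k(\mathbf R)$, the bound (12) gives
$$\mathbf Q_\ell\le2L\mathbf P_\ell+2L\varepsilon^{-3}\mathbf J+CL^2\varepsilon^{-6}T^{-1/2}ww^\top.\tag{13}$$
By the choice of $c$, the last term has entries $o(1)$. The map $\mathcal A_\ell$ does not increase $|\cdot|_\infty$, and $|\mathcal A_\ell(\mathbf J)|_\infty\le C_1/t_1$ by (8). Hence $|\mathcal A_\ell(\mathbf Q_\ell)|_\infty\le CL$.

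If $\pm\mathbf B\preceq\mathbf B'$, then $|\mathbf B|_\infty\le|\mathbf B'|_\infty$. Applying $\mathcal A_\ell$ to (11) therefore gives $|\mathcal A_\ell(\boldsymbol\Delta_\ell)|_\infty\le C\varepsilon L$. By (10),
$$|\boldsymbol\Delta_{\ell+1}|_\infty\le(1+CT^{-1/3})\,|\boldsymbol\Delta_\ell|_\infty+C\varepsilon L.$$
The same inequality holds at all earlier layers. So $|\boldsymbol\Delta_{\ell+1}|_\infty\le C\varepsilon L^2\le\eta$, which closes the induction.

*Step 5: proof of (b).* Since $\mathbf R\le\varepsilon^{-3}\mathbf I$, we also have $\mathbf Q_\ell\le2L\varepsilon^{-3}\mathbf P_\ell$. By (11),
$$0\preceq\boldsymbol\Sigma_\ell\preceq2\mathbf P_\ell+\mathbf Q_\ell,\qquad0\le2\mathbf P_\ell+\mathbf Q_\ell\le T^{4c}\mathbf P_\ell.$$
Both norms are monotone on positive semidefinite matrices and on entrywise non-negative matrices. This proves the two upper bounds.

For $t\le t_1$, test (11) on the indicator vector of $\{1,\dots,t\}$. The last two terms of (13) vanish on these positions. Hence $\sum_{i,j\le t}(\boldsymbol\Sigma_\ell)_{ij}\ge(1-C\varepsilon L)\,t^2u_\ell(t)$, which proves the lower bound.

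*Step 6: proof of (c).* By (a) and (9), $D_{tt}^{-2}=1+\alpha^2\mathcal A(\mathbf P)_{tt}+O(\eta)$ and $\tilde\Sigma_{st}=\tilde P_{st}+O(\eta)$. Thus $\tilde P_{st}\le1+O(\eta)$ and
$$(\mathbf P_{\ell+1})_{st}=(1+o(1))\,\kappa_*(\tilde\Sigma_{st})\,\tilde P_{st}.$$
The claim follows because $\kappa_*$ is uniformly continuous, and at least $\chi$ on $[0,1]$. ∎

#### Proof of Theorem 3

We work on the events of Propositions 1 and 5. Fix a small $\delta>0$ and take $c\le\delta/6$. For $\theta\in[0,\frac12]$, put
$$a=\frac{\alpha^2}{(1-\theta)^2},\qquad p=\frac a{1+a},\qquad v=\frac p{1-\theta}=\frac{\Lambda'(\theta)}2,\qquad\gamma=\Lambda(\theta)-2\theta v.\tag{14}$$

**Upper bound on $\|\boldsymbol\Sigma_L\|$.** Fix $\theta$ and let
$$b_t^{(\ell)}=T^\delta\,e^{\ell(\Lambda(\theta)^++\delta)/2}\,t^{-\theta}.$$
We prove by induction that
$$(\mathbf P_\ell)_{st}\le b_s^{(\ell)}b_t^{(\ell)}\qquad\text{for all }s\ne t.\tag{15}$$
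This holds for $\ell=0$. Assume it at layer $\ell$, and drop that index. Since $\theta\le\frac12$, we have $s^{-1/2}\le T^{-\delta}b_s$. Also $s^{-1}\sum_{i\le s}b_i\le b_s/(1-\theta)$. Therefore
$$u(s)\le\frac{b_s^2}{(1-\theta)^2}+\frac2s=(1+o(1))\frac{b_s^2}{(1-\theta)^2}.\tag{16}$$

Write $\mathbf P$ as the Gram matrix of vectors $f_1,\dots,f_T$. Take $g,g'$ as in Section 2.3, built from the true covariance $\boldsymbol\Sigma_\ell$. Expectations below are over $g,g'$ only. Put
$$m_s(g)=\sum_{i\le s}\pi_i^s(g)f_i,\qquad\mu_s=\mathbb Em_s,\qquad V_s=\mathbb E|m_s-\mu_s|^2.$$
Since $\mathbf P\ge0$, Proposition 1(a) gives
$$\mathcal A(\mathbf P)_{st}=(1+o(1))\,\mathbb E\langle m_s(g),m_t(g')\rangle.\tag{17}$$
Proposition 1(b) and (16) give $V_s\le Cb_s^2$.

*The mean part.* We claim that
$$|\mu_s|\le(1+o(1))\,\frac{b_s}{1-\theta}.\tag{18}$$
If $b_s\le\eta^{1/4}$, then $\omega_s\le u(s)+\eta=o(1)$. Proposition 1(c) gives $|\mu_s|^2=(1+o(1))u(s)$, and (16) applies.

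If $b_s>\eta^{1/4}$, we use Theorem 2. For $i\ne j$ we have $\Sigma_{ij}\le(b_i+\sqrt\eta)(b_j+\sqrt\eta)$. With $\bar\pi=\mathbb E\pi^s(g)$, we also have $|\mu_s|^2\le\bar\pi^\top\boldsymbol\Sigma\bar\pi+\eta$. Hence
$$|\mu_s|\le\frac{b_s}{1-\theta}+2\sqrt\eta+\frac{e^{\beta^2/2}}{\sqrt s}.$$
The last two terms are $o(b_s)$, which proves (18).

*The fluctuating part.* Write $g=\boldsymbol\Sigma^{1/2}z$ and $g'=\boldsymbol\Sigma^{1/2}z'$, where $z,z'$ are standard Gaussian vectors with cross-covariance $\Sigma_{st}\mathbf I$. Expand $m_s$ and $m_t$ in Hermite polynomials. The terms of degree $n$ enter the inner product with the factor $\Sigma_{st}^n$. By Cauchy–Schwarz,
$$\mathbb E\langle m_s(g),m_t(g')\rangle\le|\mu_s||\mu_t|+|\Sigma_{st}|\sqrt{V_sV_t}.\tag{19}$$

*The induction step.* Fix $s\ne t$ and put $y=b_sb_t$. If $y\ge1$, then $(\mathbf P_{\ell+1})_{st}\le1+\eta\le e^\delta y$, as required. Suppose that $y<1$, and set
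$$\nu=\alpha^2\sqrt{V_sV_t}\le Cy,\qquad m=\alpha^2|\mu_s||\mu_t|\le(1+o(1))\,ay.$$
We have $|\Sigma_{st}|\le y+\eta$ and $\eta\nu=o(y)$. By (17) and (19), the numerator of (7) is at most $(1+o(1))(y(1+\nu)+m)$.

Also, (17) gives $\mathcal A(\mathbf P)_{ss}=(1+o(1))(V_s+|\mu_s|^2)$. By Cauchy–Schwarz, the denominator of (7) is at least $(1-o(1))(1+\nu+m)$. The function $x\mapsto(y+x)/(1+x)$ is increasing, and we apply it at $x=m/(1+\nu)\le(1+o(1))ay$. This gives
$$\tilde P_{st}\le(1+o(1))\,\tilde y,\qquad\tilde y:=\frac{(1+a)y}{1+ay}\le1.$$
By Proposition 5(c) and the uniform continuity of $\kappa_*$, we get $(\mathbf P_{\ell+1})_{st}\le(1+o(1))\,\kappa(\tilde y)$.

Put $\lambda=e^{\Lambda(\theta)}=\chi(1+a)$. Then $p_0\le\max\{p,1-\chi\}$, and $p\ge1-\chi$ exactly when $\lambda\ge1$. So (A3) gives
$$\kappa(\tilde y)\le\frac{\chi\tilde y}{1-p\tilde y}=\lambda y\quad\text{if }\lambda\ge1,\qquad
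\kappa(\tilde y)\le\frac{\chi\tilde y}{1-(1-\chi)\tilde y}=\frac{\lambda y}{1-y+\lambda y}\le y\quad\text{if }\lambda<1.$$
The factor $e^\delta$ absorbs $1+o(1)$, and (15) follows at layer $\ell+1$.

We now have $\mathbf P_L\le2\mathbf I+bb^\top$ with $b=b^{(L)}$, and
$$|b|^2\le T^{1-2\theta+\tau\Lambda(\theta)^++C\delta},$$
where $C$ does not depend on $\delta$. Apply Proposition 5(b), optimise over $\theta$, and recall that $\|\boldsymbol\Sigma_L\|\le\|\boldsymbol\Sigma_L\|_F\le T$. With $\rho=\rho(\tau)$, this yields
$$\|\boldsymbol\Sigma_L\|\le T^{1-\rho+C\delta},\qquad\|\boldsymbol\Sigma_L\|_F^2\le T^{C\delta}\big(T+T^{2-2\rho}\big).\tag{20}$$

**Lower bound on $\|\boldsymbol\Sigma_L\|$.** We follow the correlations along a line of slope $v$ in the $(\ell,\log t)$ plane, over the last $\sigma\log T$ layers. We first choose $\theta$ and $\sigma$.

Let $\theta$ maximise the concave function $2\theta-\tau\Lambda(\theta)^+$ on $[0,\frac12]$. Call the maximum $\rho_0$, so that $\rho=\rho_0^+$. The supergradients at $\theta$ are the numbers $2(1-\sigma v)$ with
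$$\sigma\in[0,\tau],\qquad\sigma\Lambda(\theta)=\tau\Lambda(\theta)^+.$$
Define
$$E=\sigma(\gamma+v)-1=\sigma\Lambda(\theta)-2\theta-(1-2\theta)(1-\sigma v).$$

- If $\theta>0$, optimality provides such a $\sigma$ with $\sigma v\le1$ and $(1-2\theta)(1-\sigma v)=0$. Then $E=-\rho_0$.
- If $\theta=0$, optimality provides such a $\sigma$ with $\sigma v\ge1$. This forces $\Lambda(0)\ge0$ and $\rho_0=-\tau\Lambda(0)\le0$. We decrease $\sigma$ to $1/v$, which gives $E=\Lambda(0)/v$.

In both cases,
$$\sigma\le\tau,\qquad\sigma v\le1,\qquad\min\{E,0\}=-\rho,\qquad E>0\text{ whenever }\rho_0<0.\tag{21}$$

Take $n,q,c_2,t_*$ from Lemma 2 for this $\theta$ and $\delta$. Let $j=\lfloor(1-\delta)\sigma\log T/n\rfloor$. For large $T$ we have $jn\le L$ and $q^j\le T^{1-\delta}$. Given $T'\in[T^{1-\delta/2},T]$, put $t=\lfloor T'/q^j\rfloor$ and $t'=q^jt$. Then $t\ge t_*$ and $T'/2\le t'\le T'$.

The diagonal entries alone give $u_{L-jn}(t)\ge1/(2t)$. Applying Lemma 2 $j$ times, and using $t\le Te^{-jn(v-\delta)}$, we find
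$$u_L(t')\ge c_2\min\Big\{1,\frac{e^{jn(\gamma-\delta)}}{2t}\Big\}\ge c_2\min\big\{1,T^{E-C\delta}\big\}.\tag{22}$$
Again $C$ does not depend on $\delta$. Take $T'=T^{1-3c}$. Proposition 5(b) and (21) give
$$\|\boldsymbol\Sigma_L\|\ge T^{1-\rho-C\delta}.\tag{23}$$

**Conclusion.** Since $\delta$ is arbitrary, (20) and (23) prove the first half of (4). The second half follows from them and from $\|\boldsymbol\Sigma_L\|_F^2\ge\max\{T,\|\boldsymbol\Sigma_L\|^2\}$.

Suppose that $\Lambda(0)>0$. By (5), $\rho_0>0$ for $\tau<\tau_c$ and $\rho_0<0$ for $\tau>\tau_c$. In the latter case $E>0$. Fix $\delta$ with $C\delta<E$, and take $T'=T$ in (22). Then $u_L(t')\ge c_2$, and Proposition 5(a) gives
$$\|\boldsymbol\Sigma_L\|\ge t'(c_2-\eta)\ge c_2T/4.$$
Hence $\mathrm{sr}(\mathbf X_L)\le4/c_2$. ∎

#### Proof of Corollary 4

We have $\Lambda(\theta)\le0$ exactly when $r\le1-\theta$. If $r\le\frac12$, the choice $\theta=\frac12$ gives $\rho=1$. If $r>1$, then $\Lambda(0)>0$ and the last part of Theorem 3 applies.

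Suppose that $\frac12<r\le1$, and let $\theta_0=1-r$. The function $2\theta-\tau\Lambda(\theta)^+$ is concave and equals $2\theta$ on $[0,\theta_0]$. Its right derivative at $\theta_0$ is $2-2\tau(1-\chi)/r$. So $\rho=2\theta_0$ for $\tau\ge r/(1-\chi)$.

Now let $\chi=1$. As $\alpha\to0$, we have $\alpha^{-2}\Lambda(\theta)\to(1-\theta)^{-2}$ uniformly on $[0,\frac12]$. Hence $\alpha^2\tau_c\to\max_\theta2\theta(1-\theta)^2=8/27$.

At $\alpha=1$ we have $\Lambda(\frac12)=\log5$ and $\Lambda'(\frac12)=\frac{16}5<2\log5$. For $\tau\le1/\log5$, the concave function $2\theta-\tau\Lambda(\theta)$ is therefore maximal at $\theta=\frac12$. This gives $\rho(\tau)=1-\tau\log5$ on that range. Since $\rho$ is non-increasing, it vanishes for larger $\tau$. This proves (6) and $\tau_c=1/\log5$. ∎

### A.3 Lemmas

**Lemma 1 (Gram matrices).** *Let $T\le d\le T^{1/c_0}$. Let $\zeta_1,\dots,\zeta_d\in\mathbb R^T$ be independent, with*
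$$\mathbb P\big(|\zeta_k(t)|>x\log T\big)\le Ce^{-x/C}\qquad\text{for all }k,\ t\text{ and }x\ge0.$$
*Put $\hat{\mathbf K}=d^{-1}\sum_k\zeta_k\zeta_k^\top$ and $\mathbf K=\mathbb E\hat{\mathbf K}$. Fix $c\in(0,\frac1{12})$, and let $\varepsilon=T^{-c}$ and $\mathbf R=\mathrm{diag}\big(t/(\varepsilon^3T)\big)_{t\le T}$. With overwhelming probability,*
$$|\hat{\mathbf K}-\mathbf K|_\infty\le T^{-1/3},\qquad\pm(\hat{\mathbf K}-\mathbf K)\preceq\varepsilon(\mathbf K+\mathbf R).$$

*Proof.* Replace $\zeta_k$ by $0$ if one of its coordinates exceeds $\log^3T$ in absolute value. With overwhelming probability no vector is changed. The expectation of $\hat{\mathbf K}$ changes by $O(T^{-10})$ in each entry, which is negligible because $\mathbf R\succeq T^{-1}\mathbf I$. The first bound now follows from Hoeffding's inequality.

For the second, consider the positive semidefinite matrices
$$\mathbf S_k=d^{-1}(\mathbf K+\mathbf R)^{-1/2}\zeta_k\zeta_k^\top(\mathbf K+\mathbf R)^{-1/2}.$$
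They satisfy
$$\|\mathbf S_k\|\le\frac{\zeta_k^\top\mathbf R^{-1}\zeta_k}d\le\varepsilon^3\log^6T\sum_{t\le T}\frac1t\le2\varepsilon^3\log^7T=:B.$$
Also $\sum_k\mathbb E\mathbf S_k\preceq\mathbf I$, so $\|\sum_k\mathbb E\mathbf S_k^2\|\le B$. By matrix Bernstein,
$$\mathbb P\Big(\Big\|\sum_k(\mathbf S_k-\mathbb E\mathbf S_k)\Big\|\ge\frac\varepsilon2\Big)\le2T\exp\Big(-\frac{T^c}{C\log^7T}\Big).$$
Conjugating by $(\mathbf K+\mathbf R)^{1/2}$ gives the claim. ∎

**Lemma 2 (Growth or saturation).** *Fix $\theta\in[0,\frac12]$ and $\delta>0$, and take $v,\gamma$ from (14). There are integers $n,t_*$ and a constant $c_2\in(0,1]$, all independent of $T$, with the following properties. The integer $q=\lfloor e^{nv}\rfloor$ is at least $e^{n(v-\delta)}$. For large $T$, on the events of Propositions 1 and 5,*
$$u_{\ell+n}(qt)\ge\min\big\{c_2,\ e^{n(\gamma-\delta)}u_\ell(t)\big\}$$
*whenever $t\ge t_*$, $qt\le T$ and $\ell+n\le L$.*

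*Proof.* Since $\kappa(y)\ge\chi y$ on $[0,1]$, Proposition 5(c) gives $(\mathbf P_{\ell+1})_{st}\ge(1-o(1))\chi\tilde P_{st}$. We draw two consequences.

First, by (8), there is a constant $c_1\in(0,1)$ such that
$$\mathbf P_{\ell+1}\ge c_1\big(\mathbf P_\ell+\mathbf M\mathbf P_\ell\mathbf M^\top\big).\tag{24}$$
Second, there is $\delta_1\in(0,1)$ such that, whenever $u_\ell(s),u_\ell(s')\le\delta_1$,
$$(\mathbf P_{\ell+1})_{ss'}\ge e^{-\delta/2}\chi\,\big(\mathbf P_\ell+\alpha^2\mathbf M\mathbf P_\ell\mathbf M^\top\big)_{ss'}.\tag{25}$$
Indeed, by (8), the denominator of (7) is then at most $1+C\delta_1$. For the numerator, we have $\omega_s,\omega_{s'}\le\delta_1+\eta$ and $\Sigma_{ss'}\Sigma_{ij}\ge-\eta$. Proposition 1(c) gives $ss'\mathcal K_{ss'}(i,j)\ge1-C\sqrt{\delta_1}-o(1)$, and Proposition 1(a) transfers this bound to $\mathcal A_\ell$.

Fix $n$, to be chosen below. There are two cases.

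*Saturation.* Suppose that $u_{\ell'}(s)>\delta_1$ for some $\ell\le\ell'<\ell+n$ and some $t\le s\le qt$. The quantity $s^2u_{\ell'}(s)$ is non-decreasing in $s$. By (24),
$$u_{\ell+n}(qt)\ge c_1^nq^{-2}\delta_1=:c_2.$$

*Growth.* Otherwise, (25) holds for all $s,s'\in[t,qt]$ at each of these layers. Let $h_s=(t/s)\mathbb 1_{s\ge t}$. By (24), $\mathbf P_{\ell+1}\ge c_1u_\ell(t)\,hh^\top$. The vectors $\mathbf M^kh$ vanish below position $t$. Induction using (25) therefore gives, on the positions up to $qt$,
$$\mathbf P_{\ell+n}\ge c_1u_\ell(t)\,(e^{-\delta/2}\chi)^{n-1}\sum_{k=0}^{n-1}\binom{n-1}k\alpha^{2k}(\mathbf M^kh)(\mathbf M^kh)^\top.$$

Convergence of Riemann sums shows, by induction on $k$, that as $t\to\infty$,
$$(\mathbf M^kh)_{\lfloor xt\rfloor}\to\frac{(\log x)^k}{k!\,x}\qquad\text{uniformly in }x\in[1,q].$$
Keep only the term $k=\lfloor pn\rfloor$, and average over both indices up to $qt$. For $t\ge t_*(n)$,
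$$\frac{u_{\ell+n}(qt)}{u_\ell(t)}\ge\frac{c_1}2(e^{-\delta/2}\chi)^{n-1}\binom{n-1}k\alpha^{2k}\Big(\frac{(\log q)^{k+1}}{(k+1)!\,q}\Big)^2.$$
By Stirling's formula, the logarithm of the right side, divided by $n$, converges as $n\to\infty$ to
$$-\frac\delta2+\log\chi-p\log p-(1-p)\log(1-p)+p\log\frac{\alpha^2v^2}{p^2}+2p-2v.$$
By (14), $\alpha^2v^2/p^2=a$ and $2p-2v=-2\theta v$. Also, $-p\log p-(1-p)\log(1-p)+p\log a=\log(1+a)$. The limit is therefore $\gamma-\delta/2$, and any sufficiently large $n$ has the required properties. ∎
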